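# Higher Bias, Higher Long-Run Welfare: How Does Retraining Reshape the Bias-Variance Tradeoff under Creator Competition?

Claude

*Autonomous unpublished manuscript*

## Abstract

When creators compete by matching a platform's estimate of a user, the bias of that estimate is built into their content. Wang, Xu and Li (2025) conclude from a one-round model that such a platform should regularize weakly. We ask what happens when the platform keeps retraining on the content that the competition produces.

We solve the repeated single-user game to leading order, in every dimension and for every horizon $T$ polynomial in the size $N$ of a generic initial catalog. The key is a conservation law that gives, in closed form, the information the platform eventually collects. It shows that the cost of bias is temporary, the cost of variance persists, and more bias strictly lowers the persistent cost. The optimal ridge penalty is $o(N)$ below a sharp threshold $T^*=\Theta(N^2)$, is $\Theta(N)$ just above it, and is asymptotic to an explicit multiple of $N^{1/2}T^{1/4}$ when $T\gg N^2$. In the last regime the total welfare loss is an explicit multiple of $\sqrt T$, although nobody explores deliberately.

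## 1 Introduction

A recommendation platform estimates user preferences from noisy ratings, and its regularization strength $\lambda$ sets the balance between bias and variance. With strategic creators, this choice also determines what gets produced. In the $C^3_{BV}$ framework of Wang, Xu and Li (2025), competition for a single user moves the recommended content onto the platform's ridge estimate. For their two-topic PreNT game with $N$ items, they prove that the optimal penalty is $O(N^{1/2+\alpha})$ for every $\alpha>0$. A platform with fixed content may need a penalty of order $N$.

That game ends once the creators have moved. On a running platform, the new content is rated and the estimate is refitted. An estimate then acts both as a recommendation and as the choice of the next data point. Is low bias still the right policy once this loop is closed?

We show that the answer changes at a sharp horizon. Without bias, creators immediately supply nearly ideal content. Its ratings say almost nothing about the direction in which it could be improved, so an error of order $N^{-1/2}$ stays in place. With bias, creators start at the wrong content and move as the bias fades. Their path supplies the missing variation.

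This effect can be computed. Let $G$ be the Gram matrix of the rated content. In the large-catalog limit, the restriction of $G+\lambda^2G^{-1}$ to the directions orthogonal to the user is constant while the creators move. We derive the welfare from this identity.

Our main findings are as follows.

1. A conservation law gives the platform's final information matrix in closed form. Each of its eigenvalues increases strictly with $\lambda/N$ (Theorem 4.2).
2. The expected welfare loss splits into a one-time cost and a per-round cost, and we determine both to leading order (Theorem 4.3).
3. The optimal penalty has three regimes (Theorem 4.4). In the PreNT game, weak regularization stops being optimal at $T^*=(N_T\theta_N^2+N_N\theta_T^2)^2/\sigma^2$. At long horizons, competition can call for much stronger regularization than fixed content does (Corollary 4.5).

## 2 Related Works

**Bias-variance tradeoff under competition.** Feng et al. (2022) let competing firms choose their own bias and variance. Wang, Xu and Li (2025) give the choice to the platform, building on creator games such as those of Yao et al. (2023) and Jagadeesan et al. (2023). We keep their estimator and stage game, and add retraining.

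**Retraining.** Feedback from a deployed model to its data is the subject of performative prediction (Perdomo et al., 2020), including work on strategic creators (Eilat and Rosenfeld, 2023) and on repeated regularized least squares (Hardt, 2026). In our model preferences never change. The feedback acts only on which items get rated.

**Greedy learning.** At equilibrium, our process is the greedy ridge policy for a linear bandit on the sphere. Greedy policies can learn incompletely (Lai and Robbins, 1982; Keskin and Zeevi, 2018; Slivkins et al., 2025). Guarantees for them typically rely on diverse contexts (Kannan et al., 2018; Bastani et al., 2021), which are absent here. Jedor et al. (2021) report good performance of the greedy policy on the ball in simulations.

Explicit exploration attains the optimal order $\sqrt T$ (Rusmevichientong and Tsitsiklis, 2010). Ben Yahmed et al. (2026) show that any positive exploration bonus suffices on curved action sets, up to logarithms, but their bound diverges as the bonus vanishes. We obtain order $\sqrt T$ with no bonus, and with the exact constant, from a generic warm start of size $T^{\varepsilon}$.

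The closest idea is due to Zhou, Li and Wang (2026). For Bernoulli bandits with finitely many arms, they show that optimistic pseudo-observations trade a transient cost against a linear one. Our loss has the same two-part shape, but arises from shrinkage toward zero on a continuum of actions. Li et al. (2026) obtain exploration from the randomness of cross-validation, whereas our estimator is deterministic. To our knowledge, the conservation law and the resulting formulas are new.

## 3 Model

### 3.1 Preliminaries

Fix $d\ge2$. A user has preference $u\in\mathbb R^d$ and gives a unit vector $s$ the rating $u^\top s+\epsilon$. The noises are i.i.d. with mean zero, variance $\sigma^2>0$ and $|\epsilon|\le\bar E$. By rescaling the ratings we take $\|u\|=1$.

The platform starts with one rating for each of $N$ unit vectors $v_1,\dots,v_N$, where $\sum_jv_jv_j^\top=N\Sigma$ and $\Sigma\succ0$. We let $N\to\infty$ with $\Sigma$, $u$ and the noise law fixed. Throughout, we assume:

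**(G)** No eigenvector of $\Sigma$ is orthogonal to $u$.

Equivalently, $u,\Sigma u,\dots,\Sigma^{d-1}u$ are linearly independent. This holds for almost every pair $(\Sigma,u)$.

**Definition 3.1 (PreNT instance; Wang, Xu and Li, 2025).** The catalog has $N_T$ copies of a trend vector $v_T$ and $N_N<N_T$ copies of an orthogonal niche vector $v_N$, in a fixed ratio. The user is $u=\theta_Tv_T+\theta_Nv_N$ with $\theta_T,\theta_N>0$.

Such an instance has $d=2$ and satisfies (G).

### 3.2 Content Creator Competition with Retraining

**Estimation.** Before round $t=0,1,\dots$, let $G_t$ be the sum of $ss^\top$ over all rated items $s$. Let $b_t$ be the sum of these items weighted by their ratings. The platform uses
$$\hat u_t=(G_t+\lambda I)^{-1}b_t .$$

**Competition.** Creators choose unit vectors to maximize their reward in the current round. As in $C^3_{BV}$, a creator's reward is nondecreasing in her score $s^\top\hat u_t$. Hence
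$$s_t=\hat u_t/\|\hat u_t\|$$
is a best response to every profile. We select the equilibrium in which all creators play it, as the one-round welfare analysis does. If $\hat u_t=0$, then $s_t$ is arbitrary.

**Feedback.** The user consumes $s_t$ and reports one rating $y_t=u^\top s_t+\epsilon_t$. Thus $G_{t+1}=G_t+s_ts_t^\top$ and $b_{t+1}=b_t+y_ts_t$.

We allow creators the whole sphere. For PreNT instances, the nonnegativity constraint of the original model changes none of our results (Appendix A.5).

### 3.3 Non-Strategic vs. Strategic Platforms

**Definition 3.2 (Non-strategic platform).** In each round, the platform shows the catalog item with the highest estimated score and records its rating. We write $\lambda^*_{\rm non}$ for a penalty maximizing expected total user utility over $T$ rounds.

**Definition 3.3 (Strategic platform).** Content follows Section 3.2. The welfare loss is
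$$L_T(\lambda)=\sum_{t<T}\mathbb E\,[1-u^\top s_t],$$
and $\lambda^*_{\rm str}$ is a minimizer over $\lambda\ge0$.

If an optimum is not attained, any penalty within $1/N$ of the optimal value may be used. We consider horizons $1\le T\le N^k$, where $k\ge2$ is an arbitrary fixed integer.

## 4 Theories

### 4.1 Non-Strategic Platform Analysis

With fixed content, a longer horizon gives no reason to raise the penalty beyond order $N$.

**Proposition 4.1.** *Consider a PreNT instance. In each case below there is a constant $\kappa_0$, independent of $N$ and $T$, with the stated property.*

1. *If $\theta_T>\theta_N$ and $\bar E<\theta_N(N_T-N_N)/N$, then every $\lambda\ge\kappa_0N$ is optimal.*
2. *If $\theta_T<\theta_N$ and $N_T\theta_T>N_N\theta_N$, then $\lambda^*_{\rm non}\le\kappa_0N$ for all large $N$.*

### 4.2 Strategic Platform Analysis

Let the columns of $U\in\mathbb R^{d\times(d-1)}$ be an orthonormal basis of $u^\perp$, and put
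$$A=U^\top\Sigma U,\qquad B=U^\top\Sigma^{-1}U .$$
For $\lambda=\kappa N$, the rescaled Gram matrix $G_{\lfloor\tau N\rfloor}/N$ follows the flow
$$\Gamma'=ss^\top,\qquad s=\frac{w}{\|w\|},\qquad w=(\Gamma+\kappa I)^{-1}\Gamma u,\qquad\Gamma(0)=\Sigma. \tag{1}$$
Define
$$M=A+\kappa^2B,\qquad S(\kappa)=\frac{M+(M^2-4\kappa^2I)^{1/2}}2,\qquad C(\kappa)=\int_0^\infty(1-u^\top s)\,d\tau .$$

**Theorem 4.2 (Conservation law).** *For $0\le\kappa<\infty$, the flow (1) satisfies*
$$U^\top(\Gamma+\kappa^2\Gamma^{-1})U=M\quad\text{for all }\tau,\qquad\lim_{\tau\to\infty}U^\top\Gamma U=S(\kappa)\succ\kappa I .$$
*Every eigenvalue of $S(\kappa)$ is strictly increasing in $\kappa$, and*
$$\tfrac12\operatorname{tr}(S(\kappa)-A)\le C(\kappa)\le\operatorname{tr}(S(\kappa)-A).$$

Penalties $\lambda\gg N$ need a different scale. Let $w_j$ be the orthogonal projection of $u$ onto $\mathcal K_j=\operatorname{span}(\Sigma u,\dots,\Sigma^ju)$, with $w_0=0$. For $0\le j<d$, put $r_j=u-w_j$ and $q_j=1/(r_j^\top\Sigma r_j)$. As a notational convention, set
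$$S(\infty)=B,\qquad C(\infty)=\sum_{j=1}^{d-1}q_j\|w_j\|^2(1-\|w_j\|)>0 .$$
When $\lambda/N\to\kappa$, define the **transient scale** by $n=N$ if $\kappa<\infty$ and $n=\lambda^2/N$ if $\kappa=\infty$.

**Theorem 4.3 (Welfare formula).** *Suppose $\lambda/N\to\kappa\in[0,\infty]$ and $T/n\to\infty$. Then*
$$L_T(\lambda)=n\,C(\kappa)+\frac{\sigma^2T}{2n}\operatorname{tr}S(\kappa)^{-1}+o\Big(n+\frac Tn\Big).$$
*Moreover, uniformly over $n^2\le t\le T$, the expected loss in round $t$ is $(\sigma^2+o(1))\operatorname{tr}S(\kappa)^{-1}/(2n)$.*

*Remark 4.1.* By the two theorems, the leading loss in a late round is strictly decreasing in $\kappa\in[0,\infty)$. For example, take a catalog that is 90% trend and $u=(0.8,0.6)$. Then $S(0)=0.388$ and $S(1)\approx7.05$. Raising $\lambda$ from $0$ to $N$ divides the late-round loss by about 18.

We now optimize the penalty. Define
$$T^*=\frac{N^2}{\sigma^2}\,\inf_{0<\kappa<\infty}\frac{2C(\kappa)}{\operatorname{tr}A^{-1}-\operatorname{tr}S(\kappa)^{-1}} .$$

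**Theorem 4.4 (Optimal regularization).** *We have $\|A^{-1}\|^{-2}\le\sigma^2T^*/N^2\le\|A\|^2$, and the following hold.*

1. *If $\limsup T/T^*<1$, then $\lambda^*_{\rm str}=o(N)$.*
2. *If $T/N^2\to x<\infty$ and $\lim T/T^*>1$, then $\lambda^*_{\rm str}=\Theta(N)$. Every limit point of $\lambda^*_{\rm str}/N$ minimizes $F_x(\kappa)=C(\kappa)+\frac{x\sigma^2}2\operatorname{tr}S(\kappa)^{-1}$ over $[0,\infty)$.*
3. *If $T/N^2\to\infty$, then*
$$\lambda^*_{\rm str}\sim\Big(\frac{\sigma^2\operatorname{tr}B^{-1}}{2C(\infty)}\Big)^{1/4}N^{1/2}T^{1/4},\qquad L_T(\lambda^*_{\rm str})\sim\sigma\sqrt{2C(\infty)\operatorname{tr}(B^{-1})\,T}.$$

*Remark 4.2.* In the third regime, every $\lambda=O(N)$ loses $\Theta(T/N)\gg\sqrt T$. This includes the one-round optimum of the PreNT game. The choice $\lambda=N^{1/2}T^{1/4}$ loses only $O(\sqrt T)$ and requires no knowledge of $u$ or $\sigma$.

**Corollary 4.5 (PreNT).** *In a PreNT instance, let $\psi$ be the angle between $u$ and $N_T\theta_Tv_T+N_N\theta_Nv_N$. Then*
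$$T^*=\frac{(N_T\theta_N^2+N_N\theta_T^2)^2}{\sigma^2}.$$
*If $T/N^2\to\infty$, then*
$$\lambda^*_{\rm str}\sim\Big(\frac{\sigma\cos(\psi/2)}{\theta_N^2/N_T+\theta_T^2/N_N}\Big)^{1/2}T^{1/4},\qquad L_T(\lambda^*_{\rm str})\sim\frac{\sigma\sqrt T}{\cos(\psi/2)} .$$

We can now compare the two platforms for $T\gg N^2$, in the two cases of Proposition 4.1.

**Trend-preferring user.** For one round and sufficiently large noise, Wang, Xu and Li show that $\lambda^*_{\rm str}$ lies strictly below every non-strategic optimum. With retraining this separation disappears. The ratio of $\lambda^*_{\rm str}$ to the smallest non-strategic optimum tends to infinity.

**Niche-preferring user.** Here $\lambda^*_{\rm non}=O(N)$, while $\lambda^*_{\rm str}/N\to\infty$. Every strategic optimum therefore exceeds every non-strategic optimum by an unbounded factor.

### 4.3 Intuitive Analysis

Ridge regression shrinks an estimate least along well-covered directions. Creators keep adding data along the current estimate, which eventually becomes the best-covered direction. Shrinkage then stops rotating the estimate, so the bias disappears from the content. The same mechanism stops the arrival of new information. The remaining error has covariance close to $\sigma^2(nS)^{-1}$, where $nS$ is the information about $u^\perp$ gathered before the content settles.

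For $\lambda\gg N$, the proof of Lemma A.2 describes the path explicitly. Creators produce the direction of $w_1$, then that of $w_2$, and so on until $w_d=u$. For $j<d$, they stay at $w_j$ for about $q_j\|w_j\|^2\lambda^2/N$ rounds. The vectors $w_j$ are the successive fitted values of the minimal residual method (Paige and Saunders, 1975) for the system $\Sigma x=u$. Competition thus carries out an explore-then-commit policy whose exploration length is set by $\lambda$.

## 5 Conclusion

On a platform that retrains, regularization bias makes competing creators generate useful data. A conservation law measures this benefit and locates the horizon at which it outweighs the cost. Our results are asymptotic for a fixed generic instance, and assume one user, myopic creators and a platform that keeps all its ratings. We report no experiments. The case of many users with distinct tastes remains open.

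## Appendix A: Omitted Proofs

**Additional notations.** For $y\in\mathbb R^d$, write $y^\parallel=u^\top y$ and $y^\perp=U^\top y$. Let $\xi_t=b_t-G_tu$ be the accumulated noise, and let $\tilde u_t=u+G_t^{-1}\xi_t$ be the unregularized estimate. Then
$$\hat u_t=(G_t+\lambda I)^{-1}G_t\tilde u_t. \tag{2}$$

By Theorem 1 of Abbasi-Yadkori et al. (2011), for any $p\in(0,1)$, with probability at least $1-p$,
$$\xi_t^\top(I+G_t)^{-1}\xi_t\le2\bar E^2\log\big(\det(I+G_t)^{1/2}/p\big)\quad\text{for all }t.$$
Put $\bar T=N^{2k}$. Since $G_t\succeq I$ for large $N$, there is $\ell=\Theta(\sqrt{\log N})$ such that
$$\mathcal E=\{\xi_t^\top G_t^{-1}\xi_t\le\ell^2\text{ for all }t\le\bar T\}$$
has probability at least $1-\bar T^{-2}$. On $\mathcal E$ we have $\|\tilde u_t-u\|=O(\ell/\sqrt N)$ for $t\le\bar T$.

### A.1 Proof of Proposition 4.1

A group with $m$ ratings has score $m/(m+\lambda)$ times its average rating. The ratio of the trend factor to the niche factor is initially
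$$\frac{N_T(N_N+\lambda)}{N_N(N_T+\lambda)}.$$
This increases to $N_T/N_N$ as $\lambda/N\to\infty$, and showing trend content never lowers it.

In case 1, the noise bound gives $N_T(\theta_T-\bar E)>N_N(\theta_N+\bar E)$. So for a large constant $\kappa_0$, every $\lambda\ge\kappa_0N$ always shows trend content, which is optimal.

In case 2, fix $\varepsilon>0$ with $\theta_T+\varepsilon<\theta_N-\varepsilon$ and $N_T(\theta_T-\varepsilon)>N_N(\theta_N+\varepsilon)$. By Hoeffding's inequality and a union bound over sample sizes, with probability $1-o(1)$ both group averages stay within $\varepsilon$ of their means in all rounds. On this event, $\lambda=0$ always shows niche content, while for large $\kappa_0$ every $\lambda\ge\kappa_0N$ always shows trend content. The expected utilities per round are $\theta_N-o(1)$ and $\theta_T+o(1)$, respectively. ∎

### A.2 Proof of Theorem 4.2

For $\kappa=0$ the solution is $\Gamma=\Sigma+\tau uu^\top$, with $S(0)=A$ and $C(0)=0$. Assume $\kappa>0$.

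**Lemma A.1.** *The eigenvalues of $M$ are simple and exceed $2\kappa$.*

*Proof.* For a unit vector $y$, the vector $Uy$ is not an eigenvector of $\Sigma$, by (G). Cauchy–Schwarz therefore gives
$$(y^\top Ay)(y^\top By)>1, \tag{3}$$
and so $y^\top My>2\kappa$.

Let $J=\Sigma+\kappa^2\Sigma^{-1}$. By (G), $\Sigma$ has simple spectrum. Hence each eigenspace of $J$ has dimension at most two and contains a vector not orthogonal to $u$.

Suppose $M=U^\top JU$ has a repeated eigenvalue $m$. Then $J-mI$ maps a plane $P\subset u^\perp$ into $\mathbb Ru$, so it is singular. Choose $z\in\ker(J-mI)$ with $z^\top u\ne0$. Since $z^\top(J-mI)=0$, the image of $P$ must be zero. The kernel thus contains both $P$ and $z$, and has dimension at least three. This is a contradiction. ∎

*Proof of the theorem.* Along the flow $\Gamma\succeq\Sigma$ and $\|w\|\le1$, so $u^\top s\ge u^\top w\ge c$ for a constant $c>0$. The vector field is smooth and bounded, so the flow exists for all time.

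**Conservation.** We have $(I+\kappa\Gamma^{-1})w=u$, and hence $U^\top s=-\kappa U^\top\Gamma^{-1}s$. Therefore
$$\frac d{d\tau}U^\top(\Gamma+\kappa^2\Gamma^{-1})U=U^\top ss^\top U-\kappa^2U^\top\Gamma^{-1}ss^\top\Gamma^{-1}U=0 .$$

**The limit solves a quadratic equation.** The matrix $D=U^\top\Gamma U$ is nondecreasing and bounded by $M$. So it has a limit $D_\infty$, and
$$\int_0^\infty\|s^\perp\|^2d\tau=\operatorname{tr}(D_\infty-A)<\infty. \tag{4}$$
Since $(U^\top\Gamma u)'=s^\parallel s^\perp$, Cauchy–Schwarz applied to the tail of (4) gives
$$\|U^\top\Gamma u\|=o(\sqrt\tau). \tag{5}$$
Also $u^\top\Gamma u\ge c^2\tau$. Block inversion now yields $\Gamma^{-1}\to UD_\infty^{-1}U^\top$, so
$$D_\infty+\kappa^2D_\infty^{-1}=M.$$
By Lemma A.1, $D_\infty$ has simple spectrum. To conclude that $D_\infty=S(\kappa)$, it remains to show $D_\infty\succ\kappa I$.

**The flow selects the larger root.** For a unit vector $e\perp u$ and $g>0$, the vector field is tangent to the affine space $\{\Gamma:\Gamma e=ge\}$, because $s^\top e=0$ there. By uniqueness of solutions, the flow cannot enter this space from outside. Thus every $\Gamma(\tau)$ satisfies (G).

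Consequently $\Gamma$ has smooth eigenvalues $g_1>\dots>g_d$ and smooth unit eigenvectors $e_j$ with $p_j=e_j^\top u>0$. The eigenvalues $g_2,\dots,g_d$ increase to the distinct eigenvalues of $D_\infty$. Taking the trace gives $g_1=\tau+O(1)$.

Put $f_j=g_j/(g_j+\kappa)$, so that $e_j^\top s=f_jp_j/\|w\|$. First-order perturbation theory gives
$$g_j'=(e_j^\top s)^2,\qquad\frac{p_d'}{p_d}=-\sum_{j<d}\frac{f_d}{f_j}\,\frac{g_j'}{g_j-g_d}.$$
The terms with $1<j<d$ are integrable, because $g_j$ is monotone and bounded and the gaps have positive limits.

Suppose $\lim g_d\le\kappa$. Then $f_d\le1/2$ at all times, and the summand $j=1$ is at most $\big(\frac1{2g_1}+O(g_1^{-2})\big)g_1'$. Integrating gives $p_d^2\ge c'/g_1$. Hence $g_d'\ge c''/(1+\tau)$ for some $c''>0$, which contradicts the boundedness of $g_d$. So $D_\infty=S(\kappa)\succ\kappa I$.

**Cost.** We have $1-u^\top s=\|s^\perp\|^2/(1+u^\top s)$ and $0<u^\top s\le1$. The bounds on $C(\kappa)$ follow from (4).

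**Monotonicity.** Let $y$ be a unit eigenvector of $M$. Put $\alpha=y^\top Ay$ and $\beta=y^\top By$, and let $z$ be the corresponding eigenvalue of $S(\kappa)$. Then $z$ is the larger solution of $\phi(z)=\alpha+\kappa^2\beta$, where $\phi(z)=z+\kappa^2/z$. Differentiating this simple eigenvalue of $M$ gives
$$\Big(1-\frac{\kappa^2}{z^2}\Big)\frac{dz}{d(\kappa^2)}=\beta-\frac1z .$$
By (3), $\phi(1/\beta)=1/\beta+\kappa^2\beta<\phi(z)$. Hence $1/\beta<z$, and the derivative is positive. Continuity extends the conclusion to $\kappa=0$. ∎

### A.3 Proof of Theorem 4.3

We treat three periods in turn: the first $O(n)$ rounds, the relaxation that follows, and the remaining rounds, in which the content is essentially frozen.

**Lemma A.2 (Transient).** *Let $\lambda/N\to\kappa\in[0,\infty]$. Run the recursion for $G_t$ using (2), with arbitrary vectors $\tilde u_t$ satisfying $\sup_t\|\tilde u_t-u\|\to0$.*

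*(a) Let $t=\lfloor xn\rfloor$. As first $N\to\infty$ and then $x\to\infty$,*
$$\frac{U^\top G_tU}n\to S(\kappa),\qquad\frac{\|U^\top G_tu\|^2}{nt}\to0,\qquad\frac1n\sum_{i<t}(1-u^\top s_i)\to C(\kappa).$$

*(b) If $\kappa>0$, there is $c=c(\kappa,\Sigma,u)>0$ such that $1-u^\top s_t\ge c$ for all $t\le cn$ and all large $N$.*

*Proof.* **Finite $\kappa$.** The sequence $G_t/N$ is an Euler scheme for (1), with step $1/N$ and a uniformly $o(1)$ error in the vector field. The field is Lipschitz on $\{\Gamma\succeq\Sigma,\ \operatorname{tr}\Gamma\le1+x\}$. Gronwall's inequality gives uniform convergence on $[0,x]$. Part (a) follows from Theorem 4.2 and (5). Part (b) holds because $s(0)\ne u$, as $u$ is not an eigenvector of $\Sigma$.

**Infinite $\kappa$: the limiting path.** By (G), $r_j\ne0$ for $j<d$, and $w_d=u$. For $i<j$ we have $\Sigma r_i\in\mathcal K_{i+1}\subset\mathcal K_j$, so $r_j^\top\Sigma r_i=0$. Thus $r_0,\dots,r_{d-1}$ is a $\Sigma$-orthogonal basis, and
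$$\Sigma^{-1}=\sum_{j<d}q_jr_jr_j^\top .$$
It also follows that $w_1,\dots,w_j$ span $\mathcal K_j$, and that $r_j,\dots,r_{d-1}$ span $\mathcal K_j^\perp$.

Divide $[0,\infty)$ into consecutive stages $0,1,\dots,d$ of lengths $q_0,\dots,q_{d-1},\infty$. Let $l_j(\tau)$ be the time spent in stage $j$ up to $\tau$. The candidate limit is
$$X(\tau)=\sum_{j\le d}l_j(\tau)w_jw_j^\top,\qquad Y(\tau)=\sum_{j<d}(q_j-l_j(\tau))r_jr_j^\top. \tag{6}$$
Inside stage $j$, the matrix $X-Y$ is invertible and its positive spectral subspace is $\mathcal K_j$. At the end of stage $j<d$, its positive and negative subspaces are $\mathcal K_j$ and $\mathcal K_{j+1}^\perp$. Its kernel is then spanned by $e=w_{j+1}-w_j$, and $e^\top u=\|e\|^2>0$.

**Infinite $\kappa$: convergence.** Give round $t$ the duration $\Delta\tau=1/(n\|\hat u_t\|^2)$. By (2), $\|\hat u_t\|$ lies between $\Omega(N/\lambda)$ and $1+o(1)$. So $\Delta\tau=O(1/N)$, and this clock tends to infinity.

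Set $X_N=G_t/n$ and $Y_N=NG_t^{-1}$, interpolated linearly in the clock. We have $\lambda G_t^{-1}\hat u_t=\tilde u_t-\hat u_t$, so the Sherman–Morrison formula gives
$$\Delta X_N=\hat u_t\hat u_t^\top\Delta\tau,\qquad\Delta Y_N=-(1+O(1/N))(\tilde u_t-\hat u_t)(\tilde u_t-\hat u_t)^\top\Delta\tau .$$
These paths are uniformly Lipschitz, and their initial values tend to $(0,\Sigma^{-1})$. Take any locally uniform subsequential limit $(X,Y)$, and put $W=X-Y$. It has two properties.

- Since $yy^\top+zz^\top\succeq\frac12(y+z)(y+z)^\top$, we have $W(\tau')-W(\tau)\succeq\frac12(\tau'-\tau)uu^\top$ for $\tau'>\tau$.
- On an interval where $W$ is invertible, its positive spectral projector $\Pi$ is constant. There $X'=ww^\top$ and $Y'=-rr^\top$, with $w=\Pi u$ and $r=u-w$.

To verify the second property, note that an eigenvalue $g$ of $G_t$ corresponds to the eigenvalue $g/n-N/g$ of $X_N-Y_N$. If the latter is positive and bounded away from zero, then $g/\lambda\to\infty$. If it is negative and bounded away from zero, then $g/\lambda\to0$. So $(G_t+\lambda I)^{-1}G_t\to\Pi$ locally uniformly, which gives the two derivatives. The equation $W'=ww^\top+rr^\top$ is smooth on invertible matrices. It is solved locally by a straight line that preserves both spectral subspaces, so $\Pi$ is constant by uniqueness.

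The limit therefore agrees with (6) during stage 0. Suppose it agrees through the end of stage $j<d$. Just afterwards, $W$ is positive definite on $\mathcal K_{j+1}$, by the first property and $e^\top u\ne0$. By continuity, it is negative definite on $\mathcal K_{j+1}^\perp$. So $W$ is invertible with $j+1$ positive eigenvalues.

The projector onto the top $j+1$ eigenvectors is continuous at the transition, because of the spectral gap. Hence the constant projector $\Pi$ has range $\mathcal K_{j+1}$, and the limit follows stage $j+1$ to its end. By induction, every subsequential limit is (6).

**Infinite $\kappa$: conclusions.** Rounds and clock time are related by $\operatorname{tr}X_N=(N+t)/n$. So for large $x$, round $\lfloor xn\rfloor$ falls in stage $d$. In that stage $U^\top Xu$ is constant, and $U^\top w_j=-U^\top r_j$ gives
$$U^\top XU=\sum_{j<d}q_jU^\top r_jr_j^\top U=B.$$
The loss in a round is $n(\|\hat u_t\|^2-\|\hat u_t\|\,u^\top\hat u_t)\Delta\tau$. Since $u^\top w_j=\|w_j\|^2$, the total loss divided by $n$ tends to $C(\infty)$. This proves (a).

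For (b), take $c<q_1\|w_1\|^2$ and any sequence of rounds $t\le cn$. Along a subsequence, their clock times tend to some $\tau<q_0+q_1$. It suffices to show that $s_t\to\Sigma u/\|\Sigma u\|$, which differs from $u$.

If $\tau<q_0$, then $G_t/N\to(\Sigma^{-1}-\tau uu^\top)^{-1}$. This matrix maps $u$ to a positive multiple of $\Sigma u$. As $\lambda\gg N$, the claim follows from (2).

If $\tau\ge q_0$, then the limit of $NG_t^{-1}$ has kernel $\mathbb R\Sigma u$. So the top eigenvalue of $G_t$ is $\gg N$, its eigenvector tends to $\Sigma u/\|\Sigma u\|$, and the other eigenvalues are $O(N)$. Their factors $g/(g+\lambda)$ are negligible compared with the top one. Since $u^\top\Sigma u>0$, the claim again follows from (2). ∎

The vectors in Lemma A.2 are arbitrary, so its conclusions hold uniformly on $\mathcal E$ up to round $\bar T$. (Set $\tilde u_t=u$ afterwards.)

Now assume $T/n\to\infty$. By a diagonal argument, there is a deterministic $t_1\le\min(T,n\log N)$ with $t_1/n\to\infty$ at which the three limits in (a) hold uniformly on $\mathcal E$. Write $S=S(\kappa)$ and
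$$\rho=\lim\lambda/n,\qquad H=(S+\rho I)^{-1},\qquad\beta_0=1-\rho\|H\| .$$
Here $\rho=\kappa$ for finite $\kappa$, and $\rho=0$ otherwise. In both cases $S\succ\rho I$, so $\beta_0>1/2$. Fix $1/2<\beta<\beta'<\beta_0$ and put
$$\gamma=(2\beta-1)/10,\qquad t_2=\lceil n^{3/2}\rceil,\qquad t_3=\lceil n^{2-\gamma}\rceil .$$
For large $N$ we have $N\le n$ and $t_1\le t_2\le t_3\le n^2\le\bar T$. All error terms below are uniform over the stated rounds and events.

**Coordinates.** Dropping the index $t$, define
$$V=G+\lambda I,\qquad a=u^\top Vu,\qquad\mu=U^\top Vu/a,\qquad Z=U^\top VU-a\mu\mu^\top,$$
$$\alpha=s^\parallel,\qquad m=s^\perp/\alpha,\qquad\delta=m-\mu,\qquad\eta=\xi^\perp-\xi^\parallel\mu .$$
Thus $m$ is the slope of the current content relative to $u$, and $\mu$ is a running average of slopes. Block inversion gives, for any $y$,
$$(V^{-1}y)^\perp=Z^{-1}(y^\perp-y^\parallel\mu),\qquad(V^{-1}y)^\parallel=y^\parallel/a-\mu^\top(V^{-1}y)^\perp. \tag{7}$$
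Since $\hat u=u+V^{-1}(\xi-\lambda u)$,
$$\hat u^\perp=Z^{-1}(\lambda\mu+\eta),\qquad\hat u^\parallel=1-\frac{\lambda-\xi^\parallel}a-\mu^\top\hat u^\perp. \tag{8}$$
A subscript $+$ denotes the next round. Direct substitution gives $a_+=a+\alpha^2$ and
$$\mu_+=\mu+\frac{\alpha^2}{a_+}\delta,\qquad Z_+=Z+\frac{a\alpha^2}{a_+}\delta\delta^\top,\qquad\eta_+=\eta+\alpha\epsilon\delta-\frac{\alpha^2}{a_+}\xi_+^\parallel\delta. \tag{9}$$

**Lemma A.3 (Relaxation).** *Let $t_1\le t\le\bar T$, and suppose the inequality defining $\mathcal E$ holds up to round $t$. Then $\hat u_t^\parallel=1+o(1)$, $a_t=(1+o(1))t$, and*
$$\|\mu_t\|^2+\|m_t\|^2\le o(n/t)\,(t_1/t)^{10\gamma}+O(\ell^2/n). \tag{10}$$

*Proof.* At $t_1$ we have $a=t_1+O(n)$, $\|\mu\|^2=o(n/t_1)$ and $Z/n=S+\rho I+o(1)$. Since $Z$ is nondecreasing, $\|Z_t^{-1}\|=O(1/n)$ and $\|\lambda Z_t^{-1}\|\le1-\beta_0+o(1)$. Also
$$(\xi^\parallel)^2/a+\eta^\top Z^{-1}\eta=\xi^\top V^{-1}\xi\le\ell^2.$$
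As long as $\mu=o(1)$, (8) therefore gives $\hat u^\parallel=1+o(1)$ and
$$\|m\|\le(1-\beta')\|\mu\|+K\ell/\sqrt n$$
for a constant $K$. Put $\vartheta=\alpha^2/a_+=1-a/a_+$. By (9),
$$\|\mu_+\|\le(1-\beta'\vartheta)\|\mu\|+\vartheta K\ell/\sqrt n .$$
For small $\vartheta$ we have $1-\beta'\vartheta\le(1-\vartheta)^\beta$. Induction yields
$$\|\mu_t\|\le\|\mu_{t_1}\|(a_{t_1}/a_t)^\beta+K\ell/(\beta'\sqrt n),$$
which also maintains $\mu=o(1)$. Hence $\alpha=1+o(1)$ and $a_t=(1+o(1))t$, and (10) follows. ∎

Summing (10) gives, on $\mathcal E$,
$$\sum_{t_1\le t<t_3}\|m_t\|^2=o(n),\qquad\frac{U^\top G_{t_2}U}n=S+o(1),\qquad\frac{Z_{t_2}}n=S+\rho I+o(1). \tag{11}$$
The last statement uses $Z_{t_1}\preceq Z_{t_2}\preceq U^\top V_{t_2}U$. From (10) we also obtain
$$\frac{t_2}n\big(\|\mu_{t_2}\|^2+\|m_{t_2}\|^2\big)=O(n^{-4\gamma}),\qquad n\|m_t\|^2=O(\ell^2)\quad(t\ge t_3). \tag{12}$$

Over $n^2$ or more rounds, fluctuations of the size allowed by (12) could still add substantial information. The next lemma rules this out.

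**Lemma A.4 (Freezing).** *There is a stopping time $\nu\ge t_2$ such that $\mathcal F=\{\nu>\bar T\}$ is contained in $\mathcal E$ and has probability $1-o(\ell^{-2})$. For $t_2\le t<\nu$ with $t\le\bar T$,*
$$|\xi_t^\parallel|\le\omega\sqrt t,\qquad\|\delta_t\|=O\big(n^{-\gamma}\sqrt{n/t}\big),\qquad Z_t/n=S+\rho I+o(1), \tag{13}$$
*where $\omega=(\log N)^{1/3}$.*

*Proof.* Define
$$h=s^\top V^{-1}s,\qquad z=V^{-1}s-hs,\qquad\zeta=z^\perp .$$
A new rating can turn the content only along $z$. Since $z\perp s$, we have $z^\parallel=-m^\top\zeta$. Let $\nu$ be the first $t\ge t_2$ at which one of the following fails:

- (i) $\xi_i^\top G_i^{-1}\xi_i\le\ell^2$ for all $i\le t$;
- (ii) $|\xi_t^\parallel|\le\omega\sqrt t$;
- (iii) $nt\|\zeta_t\|^2\le n^{-2\gamma}$.

**Step 1: estimates before $\nu$.** By (7),
$$\zeta=\alpha(Z^{-1}\delta-hm),\qquad h=\alpha^2(1/a+\delta^\top Z^{-1}\delta). \tag{14}$$
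Since $\delta$ and $m$ are $o(1)$ and $t\ge n^{3/2}$, this gives
$$\|Z^{-1}\delta\|=O(\|\zeta\|+1/t)=O\big(n^{-\gamma}(nt)^{-1/2}\big).$$
So the bound on $\delta$ in (13) holds as long as $\|Z\|\le2n\|S+\rho I\|$. During that time, (9) shows that $Z$ grows by $O(n^{1-2\gamma}\log\bar T)=o(n)$. Induction from (11) proves (13). It follows that $h=(1+o(1))/t$. Also $\|V^{-1}\|=O(1/n)$, by (7).

**Step 2: the recursion for $\zeta$.** Let $e=y_t-\hat u^\top s$ be the prediction error. By (8),
$$e=\epsilon+\alpha\Big(\frac{\lambda-\xi^\parallel}a-\delta^\top\hat u^\perp\Big).$$
By (10) and (13), $\delta^\top\hat u^\perp=o(n/t+t^{-1/2})$.

The least squares update is $\hat u_+=\hat u+eV_+^{-1}s$, where $V_+^{-1}s=(hs+z)/(1+h)$. Hence
$$s_+=\frac{s+\chi z}{\|s+\chi z\|},\qquad\chi=\frac e{(1+h)\|\hat u\|+eh}=\frac e{\|\hat u\|}+O(1/t).$$
Writing $\mathbb E_t$ for expectation over the current noise, we get
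$$\chi=\epsilon+o(1),\qquad\mathbb E_t\chi=(\rho+o(1))\frac nt+O\Big(\frac\omega{\sqrt t}\Big). \tag{15}$$

Now $z_+=(I-s_+s_+^\top)V_+^{-1}s_+$. The projector annihilates $s+\chi z$, so we may replace $s$ by $-\chi z$ in the formula for $V_+^{-1}s$. This gives the exact identity
$$z_+=\frac{(I-s_+s_+^\top)\,\bar z}{\|s+\chi z\|},\qquad\bar z=\frac{1-\chi h}{1+h}\,z+\chi V_+^{-1}z .$$
We simplify it with the following estimates.

- Since $s^\top V_+^{-1}z=\|z\|^2/(1+h)$, we have $s_+^\top\bar z=O(\|z\|^2)$.
- We have $\|s_+^\perp\|=O(\|m\|+\|z\|)$ and $\|s+\chi z\|=1+O(\|z\|^2)$.
- By Sherman–Morrison, $V_+^{-1}z=V^{-1}z+O(\|z\|^2/n)$.
- By (7), $(V^{-1}z)^\perp=Z^{-1}(I+\mu m^\top)\zeta$.

Together they give
$$\zeta_+-\zeta=-\frac h{1+h}\zeta+\frac\chi nH_t\zeta+O\big(\|\zeta\|^2(\|m\|+1/n)\big),$$
where
$$H_t=nZ^{-1}(I+\mu m^\top)-\frac{nh}{1+h}I=H+o(1)$$
does not depend on the current noise. By (iii) and (10), the last error term is $o\big(1/t+1/(n\sqrt t)\big)\|\zeta\|$. Using (15), we conclude that
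$$\begin{aligned}\zeta_+-\zeta&=\big(\epsilon H\zeta+o(\|\zeta\|)\big)/n,\\ \mathbb E_t[\zeta_+-\zeta]&=-\frac{(I-\rho H)\zeta}t+\Big(o\Big(\frac1t\Big)+O\Big(\frac\omega{n\sqrt t}\Big)\Big)\|\zeta\|.\end{aligned} \tag{16}$$

**Step 3: a Lyapunov function.** We use an integrated small moment, a standard device in stochastic stability (Khasminskii, 2012). Let $\mathsf B$ be a scalar Brownian motion and $Q_v=\exp(H\mathsf B_v-H^2v/2)$. Work in an eigenbasis of $H$, with eigenvalues $h_i>0$. For a sufficiently large constant $R$,
$$\mathbb E\|Q_R\zeta\|^{1/2}\le\sum_i|\zeta_i|^{1/2}e^{-h_i^2R/8}\le\tfrac12\|\zeta\|^{1/2}.$$
Define
$$\Phi(\zeta)=\int_0^R\mathbb E\|Q_v\zeta\|^{1/2}\,dv .$$
This function is positive and smooth away from the origin, since $Q_v$ and $Q_v^{-1}$ have all moments. It is homogeneous of degree $1/2$, so $\Phi(\zeta)=\Theta(\|\zeta\|^{1/2})$.

Because $Q_v$ commutes with $H$, Itô's formula gives
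$$\tfrac12(H\zeta)^\top\nabla^2\Phi(\zeta)\,H\zeta=\mathbb E\|Q_R\zeta\|^{1/2}-\|\zeta\|^{1/2}\le-\tfrac12\|\zeta\|^{1/2}.$$
Moreover, $\Phi$ is nondecreasing in each $|\zeta_i|$. So the terms $\zeta_i\partial_i\Phi$ are nonnegative, and they sum to $\Phi/2$ by homogeneity. Hence
$$\nabla\Phi(\zeta)^\top(I-\rho H)\zeta\ge\beta_0\Phi(\zeta)/2.$$

A second-order Taylor expansion using (16) now gives constants $c_1,c_2>0$ with
$$\mathbb E_t\Phi(\zeta_+)\le\Phi(\zeta)\Big(1-\frac{\beta_0-o(1)}{2t}+\frac{c_1\omega}{n\sqrt t}-\frac{c_2}{n^2}\Big).$$
This also holds when $\zeta=0$, since then $\zeta_+=0$. Put $\Psi_t=(nt)^{1/4}\Phi(\zeta_t)$. As $\beta_0>1/2$, for $t<\nu$ we obtain
$$\mathbb E_t\Psi_{t+1}\le\Psi_t\exp\Big(\frac{c_1\omega}{n\sqrt t}-\frac{c_2}{n^2}\Big). \tag{17}$$

**Step 4: the probability of stopping.** The exponent in (17) is positive only for $t=O(\omega^2n^2)$, and its positive parts sum to $O(\omega^2)$. After division by the corresponding partial products, $\Psi_{t\wedge\nu}$ is a nonnegative supermartingale.

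If (i) holds at $t_2$, then (12) and (14) give $nt_2\|\zeta_{t_2}\|^2=O(n^{-4\gamma})$, so $\Psi_{t_2}=O(n^{-\gamma})$. A failure of (iii) requires $\Psi_\nu=\Omega(n^{-\gamma/2})$. By the maximal inequality for nonnegative supermartingales, this happens by round $\bar T$ with probability at most $e^{O(\omega^2)}n^{-\gamma/2}=o(\ell^{-2})$.

The process $\xi^\parallel$ is a martingale with bounded increments. The maximal Azuma–Hoeffding inequality on dyadic blocks shows that (ii) fails by round $\bar T$ with probability $O(\log N)e^{-\Omega(\omega^2)}=o(\ell^{-2})$. Finally, (i) fails by round $\bar T$ with probability at most $\bar T^{-2}$. ∎

*Proof of Theorem 4.3.* Let $t_3\le t\le\bar T$. Substituting $\hat u^\perp=\hat u^\parallel m$ and $\mu=m-\delta$ into (8) gives
$$(\hat u^\parallel Z-\lambda I)m=\eta-\lambda\delta.$$
On $\mathcal F$, (13) gives $\delta_t=o(n^{-1/2})$, and so
$$\sqrt n\,m_t=(S^{-1}+o(1))\,\eta_t/\sqrt n+o(1). \tag{18}$$
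By (9),
$$\eta_t-\xi^\perp_{t_2}=-\xi^\parallel_{t_2}\mu_{t_2}+\sum_{t_2\le i<t}\alpha_i\epsilon_i\delta_i-\sum_{t_2\le i<t}\frac{\alpha_i^2}{a_{i+1}}\xi^\parallel_{i+1}\delta_i .$$
On $\mathcal F$, the first term is $O(\omega n^{1/2-2\gamma})$ by (12), and the last is $O(\omega n^{1/2-\gamma}\log N)$ by (13). The middle sum, stopped at $\nu$, is a martingale with second moment $O(n^{1-2\gamma}\log N)$. Hence
$$\mathbb E\big[\|\eta_t-\xi_{t_2}^\perp\|^2\,\mathbf 1_{\mathcal F}\big]=o(n). \tag{19}$$

By orthogonality of martingale increments and (11),
$$\mathbb E\big[\xi^\perp_{t_2}(\xi^\perp_{t_2})^\top\big]=\sigma^2\,\mathbb E[U^\top G_{t_2}U]=\sigma^2n(S+o(1)). \tag{20}$$

It remains to discard the complement of $\mathcal F$. On $\mathcal E\setminus\mathcal F$, both $n(1-u^\top s_t)$ and $\|\xi^\perp_{t_2}\|^2/n$ are $O(\ell^2)$, by (11), (12) and the definition of $\mathcal E$. This event has probability $o(\ell^{-2})$. Off $\mathcal E$, both quantities are $O(\bar T)$, and the probability is at most $\bar T^{-2}$. So neither event contributes to the limits.

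On $\mathcal F$ we have $1-u^\top s_t=(\frac12+o(1))\|m_t\|^2$. Combining (18)–(20) gives
$$\mathbb E[1-u^\top s_t]=\frac{\sigma^2\operatorname{tr}S^{-1}+o(1)}{2n}\qquad\text{uniformly for }t_3\le t\le\bar T .$$
The first $t_1$ rounds cost $nC(\kappa)+o(n)$. By (11), the rounds from $t_1$ to $t_3$ cost $o(n)$. Since $t_3/n=o(n)$, summing over $t<T$ proves the theorem. ∎

### A.4 Proof of Theorem 4.4

**Bounds on $T^*$.** Write $S=S(\kappa)\succeq A$. Convexity of $X\mapsto\operatorname{tr}X^{-1}$ gives
$$\|S\|^{-2}\operatorname{tr}(S-A)\le\operatorname{tr}A^{-1}-\operatorname{tr}S^{-1}\le\|A^{-1}\|^2\operatorname{tr}(S-A).$$
The lower bound on $T^*$ follows from $2C(\kappa)\ge\operatorname{tr}(S-A)$.

For the upper bound, let $\kappa\downarrow0$. Then $S\to A$, and $\|w-u\|\le\kappa\|\Sigma^{-1}\|$ along the whole flow. So $u^\top s\to1$ uniformly, and (4) gives $2C(\kappa)/\operatorname{tr}(S-A)\to1$.

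**The three regimes.** Pass to subsequences along which $\lambda^*_{\rm str}/N\to\kappa$ and $T/N^2\to x$, with both limits in $[0,\infty]$. By Lemma A.2(b),
$$L_T(\lambda^*_{\rm str})=\Omega(\min(T,n))\qquad\text{if }\kappa>0. \tag{21}$$

*Case $x=0$.* We claim that $L_T(0)=o(\min(T,N))$. For $T\le N$, each round costs $O(\ell^2/N)$, because $\hat u_t=\tilde u_t$. For $T>N$, Theorem 4.3 gives $L_T(0)\le L_{\lceil\varepsilon N^2\rceil}(0)=O(\varepsilon N)$ for each fixed $\varepsilon\in(0,1)$ and large $N$. The claim follows, and (21) forces $\kappa=0$.

*Case $0<x<\infty$.* Now $L_T(0)=O(N)$, so (21) excludes $\kappa=\infty$. Comparing $\lambda^*_{\rm str}$ with $\kappa'N$ in Theorem 4.3 gives $F_x(\kappa)\le F_x(\kappa')$ for every finite $\kappa'$. By the definition of $T^*$, zero is the unique minimizer of $F_x$ if $x<T^*/N^2$. It is not a minimizer if $x>T^*/N^2$. This proves parts 1 and 2.

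*Case $x=\infty$.* Put
$$n_0=\sigma\sqrt{\frac{T\operatorname{tr}B^{-1}}{2C(\infty)}} .$$
Then $N\ll n_0\ll T$. By Theorem 4.3, the penalty $\sqrt{Nn_0}$ has loss $(2+o(1))C(\infty)n_0=\Theta(\sqrt T)$.

A finite $\kappa$ would give loss $\Omega(T/N)\gg\sqrt T$, so $\kappa=\infty$. Then (21) forces $n=O(\sqrt T)$. Theorem 4.3 therefore applies to $\lambda^*_{\rm str}$ and gives
$$L_T(\lambda^*_{\rm str})=(1+o(1))\,C(\infty)\,(n+n_0^2/n).$$
Optimality forces $n/n_0\to1$, which proves part 3. ∎

### A.5 Proof of Corollary 4.5

Take $U=\theta_Nv_T-\theta_Tv_N$. Then $A$ and $B$ are scalars, with
$$NA=N_T\theta_N^2+N_N\theta_T^2,\qquad B/N=\theta_N^2/N_T+\theta_T^2/N_N .$$
The two bounds on $T^*$ in Theorem 4.4 coincide, which gives the threshold.

Next, $\|w_1\|=\cos\psi$ and $B=q_1(U^\top w_1)^2=q_1\cos^2\psi\,\sin^2\psi$. Hence
$$C(\infty)=\frac B{1+\cos\psi}=\frac B{2\cos^2(\psi/2)} .$$
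Substituting into part 3 of Theorem 4.4 gives the remaining formulas. ∎

**Nonnegative content.** In dimension two, (2) reads
$$\hat u_t=\frac{\det(G_t)\,\tilde u_t+\lambda G_t\tilde u_t}{\det(G_t+\lambda I)} .$$
On $\mathcal E$, for large $N$, the vector $\tilde u_t$ has positive coordinates in the basis $(v_T,v_N)$. By induction, $G_t$ has nonnegative entries and $\hat u_t$ has positive coordinates for all $t\le\bar T$. So the nonnegativity constraint never binds on $\mathcal E$. Imposing it changes each round's expected loss by at most $2\bar T^{-2}$, uniformly in $\lambda$, which affects none of the statements above.
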